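# The Price of Coloring Unfinished Reasoning: A Golden-Ratio Law for Spectral Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral Policy Optimization (SPO) (Chen et al., 2025) scores an incorrect response by the fraction that precedes its first mistake. A response that runs out of tokens without a mistake therefore ranks above every erroneous one. We ask what this ranking costs when the policy can choose to stall. For a stylized problem with $H$ stages, we prove that SPO still converges to the correct response, but needs $\exp(\Theta(\varphi^{2H}))$ iterations, where $\varphi$ is the golden ratio. Group Relative Policy Optimization (GRPO) needs only $\exp(O(H))$. The law holds with a perfect judge, for every fixed group size and all values of SPO's reward parameters. The same base $\varphi^2$ governs the time until sampled SPO sees its first correct response. For groups of size two we also find a sharp threshold in the initial accuracy. Above $1/2$, SPO always learns in $O(H)$ iterations. At any level below $1/2$, it can need doubly exponential time while GRPO needs $O(H)$.

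## 1. Introduction

GRPO (Shao et al., 2024) trains a reasoning model by comparing several responses to one prompt. With binary rewards, a group of incorrect responses produces no update. SPO recovers a signal from such groups by asking a judge to locate the first mistake in each response. Chen et al. (2025) analyze a two-step model and show that this coloring accelerates learning.

They distinguish two kinds of negative samples: those containing an error, and those whose reasoning is correct but cut off by the length limit. The truncated kind is a stated motivation for SPO, and the judge is instructed to check only the text that was produced. Their stylized model, however, contains only the erroneous kind.

The omission matters because a policy can cause its own truncation. It can restate the problem or recheck a finished calculation until the budget is spent. Such a response never outranks a correct one, so the optimal policy is unchanged. This leads to our question:

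*How long does SPO take to learn when the policy can avoid a mistake by never finishing?*

**Contribution.** We add the option of stalling to the stylized model and allow any number of stages.

1. We determine the learning time of population-level SPO. Its logarithm is $\Theta(\varphi^{2H})$, where $\varphi^2=2.618\ldots$. Before recovering, the accuracy falls to $\exp(-\Theta(\varphi^{2H}))$.
2. We prove upper and lower bounds with the same base for the first correct response of the sampled algorithm. An untrained policy finds one in $\exp(O(H))$ draws.
3. We show that the slowdown occurs even for initial policies that have constant accuracy and rarely stall. For group size two, the critical accuracy is exactly $1/2$.

**Related works.** The attraction of a safe non-answer is known. Che et al. (2026) analyze collapse to abstention under error penalties. Closest to our setting, Chen and Li (2026) observe that under a hard token cap, penalizing errors makes failure-only groups favor unfinished responses. They solve a model with an attempt decision and a solver. Shang et al. (2026) prove that outputs of mediocre reward can delay policy gradient for arbitrarily long in a bandit. To our knowledge, these works do not determine how the delay compounds over many reasoning steps.

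The idea that delays compound along a chain appears in Li et al. (2021). They construct a discounted Markov decision process with tuned rewards on which exact softmax policy gradient needs time doubly exponential in the effective horizon. That result is a lower bound with an unspecified base. We identify the base from both sides, use only the order of the rewards, and also treat sampled updates. Appendix B discusses other work.

## 2. Preliminaries and Technical Background

**GRPO.** Fix a prompt and a group size $G\ge2$. At iteration $k=0,1,\dots$, draw independent responses $\mathbf y_1,\dots,\mathbf y_G$ from $\pi_\theta$, with rewards $r_1,\dots,r_G$, and update

$$
\theta\leftarrow\theta+\frac{\eta}{G}\sum_{i=1}^G A_i\nabla_\theta\log\pi_\theta(\mathbf y_i),
\qquad A_i=\frac{r_i-\texttt{mean}(r)}{\texttt{std}(r)}. \tag{1}
$$

The variance has divisor $G$, and $A_i=0$ when all rewards agree. We call (1) the *sampled* update and its conditional expectation the *population* update. As in the analysis of Chen et al. (2025), there is no clipping or importance sampling. GRPO gives reward $1$ to a correct response and $0$ to any other.

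**SPO.** The reasoning trajectory score $\mathcal{RTS}(\mathbf y)$ is the fraction of $\mathbf y$ before its first mistake, so it equals $1$ when there is none. SPO gives reward $1$ to a correct response and

$$
\sigma\big(\beta(\mathcal{RTS}(\mathbf y)-\gamma)\big),\qquad \sigma(z)=\frac1{1+e^{-z}},\quad \beta>0, \tag{2}
$$

to any other. We use the sign convention of the revised version of that paper, in which the reward increases with the score.

*Remark 2.1.* The online experiments of Chen et al. (2025) apply (2) only in all-negative-sample groups and keep binary rewards elsewhere. Every result below holds both for this variant and when (2) is applied to all groups.

## 3. Main Results

### 3.1. A stylized model with unfinished responses

A solution has $H$ stages. On reaching stage $h$, the policy *attempts* it with probability $x_h=\sigma(Z_h)$. Otherwise it *stalls*, writing error-free text until it is truncated. An attempt is correct with probability $p_h=\sigma(W_h)$. As in the original model, nothing after a mistake is correct. The parameters are $\theta=(Z_h,W_h)_{h\le H}$.

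There are three kinds of outcome:

- a correct response $\mathsf S$;
- an unfinished response $\mathsf U$, with score $1$;
- a first error at stage $h$, denoted $\mathsf E_h$, with score $(h-1)/H$.

The only property of the SPO rewards used in our theorems is

$$
r(\mathsf S)>r(\mathsf U)>r(\mathsf E_H)\ge\dots\ge r(\mathsf E_1). \tag{3}
$$

Fixing $x_h=1$, $H=G=2$ and $\eta=1$ recovers the dynamics of Chen et al. (2025).

The accuracy is $J=\prod_h x_hp_h$. The learning time $T$ is the first iteration with $J\ge0.9$. We assume throughout that $\alpha:=\eta\sqrt{G-1}\le1$, and write $\varphi=(1+\sqrt5)/2$.

### 3.2. Theory on the stylized model

**Theorem 3.1.** *Fix $G\ge2$ and $z_0,w_0\in\mathbb R$, and initialize $Z_h=z_0$ and $W_h=w_0$ for all $h$. There are constants $c,C>0$, depending only on $G,z_0,w_0$, such that the population updates satisfy the following for all large $H$.*

*(i) SPO learns successfully: $J^{(k)}\to1$.*

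*(ii) $c\,\varphi^{2H}\le\log(\alpha T_{\rm SPO})\le C\varphi^{2H}$.*

*(iii) Under SPO, $\exp(-C\varphi^{2H})\le\min_kJ^{(k)}\le\exp(-c\,\varphi^{2H})$.*

*(iv) $\log(\alpha T_{\rm GRPO})\le CH$.*

Sampling noise does not remove the delay.

**Theorem 3.2.** *Use the same initialization and fix $\eta$. Let $N$ be the first iteration at which sampled SPO draws a correct response. For every $\epsilon>0$ there are $c,C>0$, independent of $H$, such that for all large $H$,*

$$
\mathbb P\big(c\,\varphi^{2H}\le\log N\le CH^2\varphi^{2H}\big)\ge1-\epsilon .
$$

Sampled GRPO makes no update before its first correct response, so its expected waiting time is at most $1/J^{(0)}=\exp(O(H))$.

Both theorems start from exponentially small accuracy. The next result asks how good the initial policy must be for coloring to be safe.

**Theorem 3.3.** *Consider population updates with $G=2$.*

*(i) From every initialization with $J^{(0)}>1/2$, the accuracy of SPO increases at every iteration, and $T_{\rm SPO}\le\lceil 40H/(\eta(2J^{(0)}-1))\rceil$.*

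*(ii) Fix $0<q<1/2$ and $\xi>0$. For all large $H$ there is an initialization with $J^{(0)}\ge q$ and $\mathbb P(\mathsf U)\le2\xi$ from which*

$$
\eta T_{\rm GRPO}=O(H),\qquad \log(\eta T_{\rm SPO})\ge\varphi^{2H-O(H^{2/3})}.
$$

For contrast, the delay disappears if the judge treats stalling as a mistake.

**Proposition 3.4.** *In the setting of Theorem 3.1, give a response that stalls at stage $h$ the score $(h-1)/H$. Then $\alpha T_{\rm SPO}=O(H^2)$.*

*Remark 3.5 (Theoretical insights).* Informally, let $B_h$ be the total penalty charged to errors at stage $h$. This penalty improves stage $h$, so $W_h\approx B_h$. It also discourages every attempt that led to the error, so $Z_h\approx-\sum_{j\ge h}B_j$. Errors at stage $h$ outnumber correct responses until $W_h\approx-\sum_{j>h}Z_j$. Hence, by the time correct responses appear,

$$
B_h\approx\sum_{j>h}(j-h)B_j .
$$

This is the recurrence of every second Fibonacci number. Each stage has to be learned to extreme precision because the later stages have learned to stall.

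*Remark 3.6 (Technical novelty).* A constant-factor loss in any of these approximations would change the base. The proofs therefore keep every leading coefficient exactly equal to one. This is possible for all $G$ because we absorb the policy-dependent group advantages into $B_h$, and measure time by the cumulative probability of success.

## 4. Conclusion

Crediting error-free unfinished responses preserves the optimal policy but can change the learning time drastically. On one stylized problem, the time is polynomial if stalling counts as a mistake, at most exponential with no coloring, and doubly exponential under the SPO score. Natural next steps are the critical initial accuracy for $G>2$ and an extension to policies with shared parameters.

## A. Limitations

**Scope of the model.** We study one prompt, a tabular policy and irreversible stalling, and we report no experiments. The base $\varphi^2$ is proved for the parameterization of Section 3.1 and may differ for others. We keep coloring on throughout training, whereas the online experiments of Chen et al. (2025) stop it after three epochs. Our results do not contradict their empirical gains.

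**Scope of the theorems.** Theorem 3.2 concerns the first correct response and does not establish convergence of the sampled algorithm afterwards. Theorem 3.3(ii) asserts that bad initializations exist, not that every initialization below $1/2$ is bad.

## B. Further Related Works

**Rewards based on the first error.** Length exploitation has been noticed in related methods. Liu et al. (2026) report that rewarding correct prefixes inflates the number of reasoning steps. Han et al. (2026) give overlength rollouts no prefix credit, partly to prevent length hacking. Our theorems quantify what such a precaution can avoid.

**Benefits of process rewards.** Mousavi-Hosseini and Erdogdu (2026) show that process rewards can remove an exponential dependence on sequence length. Proposition 3.4 is a simple statement of this known type. We include it only to isolate the cause of the slowdown.

## C. Missing Proofs

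We first derive the population dynamics and prove two technical lemmas, and then prove the main results. We write $\Delta X=X^{(k+1)}-X^{(k)}$. The positive constants $c,C$ may change from line to line and never depend on $H$, $h$ or $k$.

### C.1. Stylized model

Let $\rho_h=\prod_{j<h}x_jp_j$ be the probability of reaching stage $h$, so that $\rho_{H+1}=J$. Put

$$
\mu_h=\mathbb P(\mathsf E_h)=e^{-W_h}\rho_{h+1},\qquad P_{\mathsf E}=\sum_h\mu_h,\qquad P_{\mathsf U}=\mathbb P(\mathsf U).
$$

Suppose that $r_2,\dots,r_G$ have mean $\bar r$ and variance $v$ (with divisor $G-1$). Then

$$
A_1=\sqrt{G-1}\,\frac{r_1-\bar r}{\sqrt{(r_1-\bar r)^2+Gv}},\qquad 0/0:=0 .
$$

Thus $|A_1|\le\sqrt{G-1}$, and $A_1$ is nondecreasing in the order (3) when the other responses are fixed. This also holds for the variant in Remark 2.1. There, if another response is correct, all rewards are binary. If none is, the outcome $\mathsf S$ receives the maximal advantage $\sqrt{G-1}$.

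For an outcome $o$, let $u(o)=\mathbb E[A_1\mid \mathbf y_1\text{ has outcome }o]/\sqrt{G-1}$. Define the policy-dependent gaps $a=u(\mathsf S)-u(\mathsf U)$ and $b_h=u(\mathsf U)-u(\mathsf E_h)$. Monotonicity, together with the events that the other responses are all correct or all unfinished, gives

$$
a\ge J^{G-1}+P_{\mathsf U}^{G-1},\qquad b_1\ge\dots\ge b_H\ge P_{\mathsf U}^{G-1},\qquad a+b_1\le2. \tag{4}
$$

The score function has mean zero, so we may subtract the baseline $u(\mathsf U)$. The population update becomes

$$
\begin{aligned}
\Delta Z_h&=\alpha(1-x_h)f_h, & f_h&=aJ-\sum_{j\ge h}b_j\mu_j,\\
\Delta W_h&=\alpha(1-p_h)g_h, & g_h&=f_{h+1}+b_h\rho_{h+1}.
\end{aligned} \tag{5}
$$

By (4),

$$
f_h\le f_{h+1}\le g_h,\qquad |f_h|\le2\rho_hx_h,\qquad b_h\sum_{j>h}\rho_j(1-x_j)\le g_h\le2\rho_{h+1}. \tag{6}
$$

In particular, every $W_h$ is nondecreasing. We use the cumulative quantities

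$$
\tau_h^{(k)}=\alpha\sum_{i<k}\rho_h^{(i)},\qquad s=\tau_{H+1},\qquad B_h^{(k)}=\alpha\sum_{i<k}b_h^{(i)}\mu_h^{(i)},\qquad M_h=\sum_{j\ge h}B_j .
$$

They satisfy $\tau_1^{(k)}=\alpha k$, $\Delta s\le1$, $\Delta M_h\le2$ and $\alpha f_h=a\Delta s-\Delta M_h$.

Finally, let $F_n$ be the Fibonacci numbers, with $F_1=F_2=1$. Taking second differences verifies

$$
F_{2n}=n+\sum_{i=1}^{n-1}(n-i)F_{2i},\qquad F_{2n+1}=1+\sum_{i=0}^{n-1}(n-i)F_{2i+1}. \tag{7}
$$

### C.2. Technical lemmas

The first lemma concerns $\psi(z)=z+e^z$, the usual integrating function for logistic gradient flow.

**Lemma C.1.** *Let $\Delta z=(1-\sigma(z))t$ with $|t|\le2$.*

*(i) The new value $z+\Delta z$ is nondecreasing in $z$ and in $t$.*

*(ii) $\Delta\psi(z)\ge t$.*

*(iii) If $t\ge0$, then $\Delta e^z\le\Delta\psi(z)\le4t$. If $t\le0$, then $\Delta\psi(z)\le0.4\,t$.*

*(iv) If all $2H$ logits satisfy $\psi\ge40H$, then $J\ge0.9$.*

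*Proof.* Part (i) follows from $\sigma'\le1/4$. Part (ii) follows from convexity and $\psi'=1/(1-\sigma)$. For (iii), use $e^y-1\le4y$ on $[0,2]$ and $e^y-1\le0.4y$ on $[-2,0]$. For (iv), $\psi(z)\le2e^z$ gives $1-\sigma(z)\le1/(20H)$ for every logit. ∎

The second lemma produces the Fibonacci growth.

**Lemma C.2.** *Consider population SPO. Let $R\ge1$ and $K$ satisfy $s^{(K)}\le R$. Suppose that all initial logits are at most $\log R$, and that $b_H\ge1/R$ for $k<K$.*

*(i) For $k\le K$, we have $Z_h\le35R-M_h$.*

*(ii) For $k\le K$, we have $e^{B_h}\ge R^{-2}\exp\big(-2s^{(K)}(1-p_h^{(0)})\big)\tau_{h+1}\ge e^{-4R}\tau_{h+1}$.*

*(iii) If $M_m^{(k_0)}\ge50R$ and $s^{(K)}\ge s^{(k_0)}+1$, then $\alpha K\ge\exp(F_{2m})$.*

*Proof.* (i) Lemma C.1(iii) gives $\Delta\psi(Z_h)\le8\Delta s-0.4\Delta M_h$ for either sign of $f_h$. Hence $Z_h\le\psi(Z_h)\le10R-0.4M_h$. Since $\Delta M_h\le2$,

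$$
\sum_{k<K}x_h\Delta M_h\le2+\int_0^\infty\min\{1,e^{10R-0.4y}\}\,dy=25R+4.5 .
$$

Summing $\Delta Z_h\le2\Delta s-\Delta M_h+x_h\Delta M_h$ proves (i).

(ii) By (5) and the monotonicity of $p_h$, we have $\Delta W_h\le2(1-p_h^{(0)})\Delta s+\Delta B_h$. Thus

$$
W_h\le\log R+2s^{(K)}(1-p_h^{(0)})+B_h .
$$

Substitute this into $\Delta e^{B_h}\ge e^{B_h}\Delta B_h=b_he^{B_h-W_h}\Delta\tau_{h+1}$ and sum.

(iii) For $k_0\le k\le K$ and $h\le m$, part (i) gives

$$
x_h\le\exp\Big(-15R-\sum_{h\le j<m}B_j\Big). \tag{8}
$$

In particular $\Delta s\le J\le4^{-m}$ on this interval. For $n=1,\dots,m$, let $k_n$ be the first iteration with $s^{(k_n)}\ge s^{(k_{n-1})}+4^{-n}$. Inductively $s^{(k_n)}-s^{(k_{n-1})}\le2\cdot4^{-n}$. These bounds sum to less than $1$, so every $k_n$ exists and is at most $K$.

Suppose that $B_{m-i}^{(k_i)}\ge F_{2i}$ for $1\le i<n$. For $k_{n-1}\le k\le K$, equations (7) and (8) yield

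$$
\frac{J}{\rho_{m-n+1}}\le\prod_{h=m-n+1}^m x_h\le\exp\Big(-15Rn-\sum_{i=1}^{n-1}(n-i)F_{2i}\Big)\le e^{-14Rn-F_{2n}} .
$$

Therefore

$$
\tau_{m-n+1}^{(k_n)}\ge4^{-n}e^{14Rn+F_{2n}}\ge e^{4R+F_{2n}} .
$$

If $n<m$, part (ii) gives $B_{m-n}^{(k_n)}\ge F_{2n}$, which continues the induction. If $n=m$, the left side equals $\alpha k_m\le\alpha K$. ∎

### C.3. Proof of Theorem 3.1

**GRPO.** With binary rewards, (5) holds with $b_h=0$. Moreover $a\ge1/(G-1)$. Indeed, if the other responses are all correct, the advantages of success and failure differ by $\sqrt{G-1}$. Otherwise success has advantage at least $1/\sqrt{G-1}$ and failure has advantage at most $0$.

All logits therefore increase, and each $\psi$ gains at least $\alpha J^{(0)}/(G-1)$ per iteration. Every initial logit is at least $\log J^{(0)}$. For any initialization, Lemma C.1(iv) now gives

$$
T_{\rm GRPO}\le\left\lceil\frac{(G-1)\big(40H+\log(1/J^{(0)})\big)}{\alpha J^{(0)}}\right\rceil . \tag{9}
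$$

This proves (iv). The rest of the proof concerns SPO.

**Step 1: errors are at most a constant multiple of stalls.** Lemma C.1(i) and (6) show that $Z_1\le\dots\le Z_H$ at every iteration. They also show that $Z_h\le W_h$ is preserved once it holds. While $Z_h>W_h$, we have $\Delta Z_h\le\Delta W_h$. Hence $Z_h\le W_h+|z_0-w_0|$ always, and

$$
1-p_h\le\kappa(1-x_h),\qquad \kappa=e^{|z_0-w_0|}.
$$

It follows that $\mu_h\le\kappa\rho_h(1-x_h)$, so $\max\{J,P_{\mathsf U}\}\ge1/(2+\kappa)$. Using (4) and (6), we obtain

$$
a\ge a_*:=(2+\kappa)^{1-G},\qquad \alpha g_h\ge\Delta M_{h+1}/\kappa,\qquad 1-J\le(1+\kappa)He^{-Z_1}. \tag{10}
$$

**Step 2: the penalty at one stage.** By (5),

$$
\Delta B_h=\alpha b_h\rho_{h+1}e^{-W_h}\le e^{-W_h}(\alpha g_h+\Delta M_{h+1})=\Delta W_h+e^{-W_h}\Delta W_h+e^{-W_h}\Delta M_{h+1}.
$$

We sum the three terms separately.

- Lemma C.1(iii) and (6) give $e^{W_h}\le e^{w_0}+8\tau_{h+1}$. The first sum is thus at most $\log(1+\tau_{h+1})+C$.
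- The second sum is at most $C$, because $W_h$ increases from $w_0$ in steps of at most $2$.
- Lemma C.1(ii) and (10) give $\psi(W_h)\ge\psi(w_0)+M_{h+1}/\kappa$, so $e^{W_h}\ge c(1+M_{h+1})$. The third sum is thus at most $C\log(1+M_{h+1})$.

Consequently, at every iteration,

$$
B_h\le\log(1+\tau_{h+1})+C\log(2+M_{h+1}). \tag{11}
$$

**Step 3: the upper bound.** For $h=H+1-n$, define

$$
D_n=\sup_k\log\frac1{x_hp_h},\qquad Q_n=\sum_{i=1}^{n-1}(n-i)D_i .
$$

We bound $D_n$ by induction on $n$. We have $\tau_{h+1}\le s\exp(D_1+\dots+D_{n-1})$. Summing (11) over the last $n$ stages gives

$$
M_h\le n\log(1+s)+Q_n+Cn\log(2+M_h).
$$

The inequality $\log y\le ty+\log(1/t)$, with $t=2^{-n-1}/(Cn)$, bounds the last term by $2^{-n-1}M_h+Cn^2$. Hence

$$
M_h\le(1+2^{-n})Q_n+2n\log(1+s)+Cn^2 .
$$

Lemma C.1(ii) gives $\psi(Z_h)\ge\psi(z_0)+a_*s-M_h$. Since $2n\log(1+s)\le a_*s/2+Cn^2$,

$$
\psi(Z_h)\ge a_*s/2-(1+2^{-n})Q_n-Cn^2 . \tag{12}
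$$

Now $z\ge\psi(z)-1$ for $z\le0$, and $p_h\ge\sigma(w_0)$. Thus (12) implies

$$
D_n\le(1+2^{-n})Q_n+Cn^2 .
$$

Let $d_n=\max_{i\le n}\varphi^{-2i}D_i$ and $d_0=0$. The identity $\sum_{l\ge1}l\varphi^{-2l}=1$ gives $Q_n\le d_{n-1}\varphi^{2n}$. Therefore

$$
d_n\le(1+2^{-n})d_{n-1}+Cn^2\varphi^{-2n},
$$

and so $d_n\le C$.

It follows that $J\ge\exp(-\sum_nD_n)\ge\exp(-C\varphi^{2H})$ at every iteration. By (12),

$$
\psi(Z_1^{(k)})\ge\tfrac12a_*\alpha k\exp(-C\varphi^{2H})-C\varphi^{2H}.
$$

Together with the last inequality in (10), this proves (i) and the upper bound in (ii). The bound on $J$ is the lower bound in (iii).

**Step 4: the lower bound.** Let $k_0$ and $K$ be the first iterations with $s\ge1$ and $s\ge3$. Both are finite by Step 3, and $s^{(k_0)}\le2$ and $s^{(K)}\le4$.

For $k\le K$ we have $Z_h\le z_0+2s$, so $x_h\le\bar x:=\sigma(z_0+8)<1$. Then $b_H\ge(1-\bar x)^{G-1}$ by (4), and Lemma C.2 applies with a constant $R$.

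Since $\tau_{m+1}^{(k_0)}\ge\bar x^{-(H-m)}$, Lemma C.2(ii) gives $M_m^{(k_0)}\ge50R$ when $H-m$ is a sufficiently large constant. Lemma C.2(iii) then yields

$$
\alpha K\ge\exp(F_{2m})\ge\exp(c\,\varphi^{2H}).
$$

For $k\le K$ we have $J\le\bar x^H<0.9$, so $T_{\rm SPO}>K$. Finally, $\min_{k<K}J^{(k)}\le s^{(K)}/(\alpha K)\le4/(\alpha K)$. This completes (ii) and (iii). ∎

### C.4. Proof of Theorem 3.2

Here the constants may also depend on $\eta$ and $\epsilon$. We repeatedly use the following fact. If one nonnegative quantity has conditional mean at most that of another at each iteration up to a stopping time, then their expected totals obey the same inequality.

**Step 1: reduction to groups with one attempt.** Before iteration $N$, only groups containing an error change the policy. Call a group *active* if it contains an error and no correct response. An active group is *clean* if exactly one response attempts stage 1, and *dirty* otherwise. A clean group whose error is $\mathsf E_j$ is a *$j$-group*.

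Put $\lambda=\alpha/G\le1/2$. A $j$-group has probability $G\mu_j(1-x_1)^{G-1}$, and its nonzero updates are

$$
\begin{aligned}
\Delta Z_1&=-\lambda, & \Delta Z_h&=-\lambda(1-x_h)\quad(2\le h\le j),\\
\Delta W_j&=\lambda p_j, & \Delta W_h&=-\lambda(1-p_h)\quad(h<j).
\end{aligned} \tag{13}
$$

Any group changes each logit by at most $\eta\le1$.

The advantages sum to zero. Hence $\Delta Z_1$ equals $-\eta/G$ times the total advantage of the responses that stall at stage 1. Before $N$ those advantages are nonnegative, so $Z_1$ never increases. A $j$-group therefore has probability at least $c\mu_j$.

A dirty group has probability at most $G^2x_1P_{\mathsf E}$, which is at most $Cx_1$ times the probability of a clean group. After $i$ clean groups, $x_1\le e^{z_0-\lambda i}$. The expected number of dirty groups before $N$ is thus at most $C$.

Choose a constant $d$ so that this number exceeds $d$ with probability at most $\epsilon/3$. Let $N'$ be the minimum of $N$ and the iteration of the $(d+1)$-st dirty group. Then $\mathbb P(N'\ne N)\le\epsilon/3$.

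In this proof, let $B_j$ be $\lambda$ times the number of $j$-groups so far, and let $M_h=\sum_{j\ge h}B_j$. For $k\le N'$, equation (13) gives $x_h\le\bar x:=\sigma(z_0+d)$, and then $Z_h\le z_0+d-(1-\bar x)M_h$. Hence $\sum x_h\Delta M_h\le C$. Summing (13) again, we obtain a constant $C_0$ such that

$$
|Z_h+M_h|\le C_0,\qquad W_h\le B_h+C_0\qquad(k\le N'). \tag{14}
$$

**Step 2: the lower bound.** For all $h$ and $y,\Lambda\ge0$, we claim that

$$
\mathbb P\big(N=N'<\infty,\ B_h^{(N)}<y,\ J^{(N)}\le e^{-\Lambda}\rho_{h+1}^{(N)}\big)\le Ce^{y-\Lambda}. \tag{15}
$$

At an iteration $k\le N'$ with $J\le e^{-\Lambda}\rho_{h+1}$, the probability of drawing a correct response is at most

$$
GJ\le G\mu_he^{W_h-\Lambda}\le Ce^{B_h-\Lambda}\,\mathbb P(h\text{-group}).
$$

The sum of $e^{B_h}$ over the $h$-groups drawn while $B_h<y$ is a geometric sum of size at most $Ce^y$. This proves (15).

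Fix constants $L$ and $m_0$, and put $m=H-m_0$. On the event $N=N'<\infty$, consider the following conditions at iteration $N$:

$$
(\mathrm P_0):\ B_m\ge C_0+L+1,\qquad\quad (\mathrm P_n):\ B_{m-n}\ge F_{2n}\quad(1\le n<m).
$$

Since $J\le\bar x^{m_0}\rho_{m+1}$, inequality (15) shows that $(\mathrm P_0)$ fails with probability at most $Ce^L\bar x^{m_0}$. If $(\mathrm P_0),\dots,(\mathrm P_{n-1})$ hold, then (7) and (14) give

$$
\frac J{\rho_{m-n+1}}\le\exp\Big(-(L+1)n-\sum_{i=1}^{n-1}(n-i)F_{2i}\Big)=e^{-Ln-F_{2n}} .
$$

By (15), the probability that $(\mathrm P_n)$ is the first condition to fail is at most $Ce^{-Ln}$.

If all the conditions hold, the case $n=m$ gives $J^{(N)}\le e^{-Lm-F_{2m}}$. The probability that some iteration $k\le\exp(F_{2m})$ has such a small accuracy and still draws a correct response is at most $2Ge^{-Lm}$.

Choosing first $L$ and then $m_0$ large, we conclude that $\mathbb P(N=N'\le\exp(F_{2m}))\le\epsilon/3$.

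**Step 3: the upper bound.** Let $N''$ be the minimum of $N'$ and the iteration of the $4^H$-th active group. We claim that, with probability $1-o(1)$, the following hold up to $N''$ for all $h$.

- (a) Clean groups decrease $W_h$ by at most $CH$ in total.
- (b) The sum of $1-p_h$ over the $h$-groups is at most $H^2$.
- (c) Every $h$-group is drawn at an iteration with $\mu_h\ge e^{-2H}J$.

For $h<H$, we have $\sum_{j>h}\mu_j\le\rho_{h+1}x_{h+1}$, and hence

$$
\mathbb P(j\text{-group for some }j>h)\le e^{W_h}x_{h+1}\,\mathbb P(h\text{-group}). \tag{16}
$$

For $h=H$ there are no such groups, and the corresponding terms below vanish.

To prove (a), note that the decreases occurring while $M_{h+1}\le C_0+2H$ total at most $C_0+2H+1$. Afterwards $x_{h+1}\le e^{-2H}$ by (14). By (16), the expected decrease in one iteration is then at most $e^{-2H}\mathbb P(h\text{-group})$. Summed over all stages and iterations, these later decreases have expectation at most $4^He^{-2H}=o(1)$. Markov's inequality gives (a).

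To prove (b), let $V=\exp(-W_h-\delta)$, where $\delta\le d$ counts the dirty groups so far. Dirty groups do not increase $V$. An $h$-group decreases it by at least $\frac\lambda2e^{-\delta}(1-p_h)$. A $j$-group with $j>h$ increases it by at most $2\lambda(1-p_h)V$.

While $M_{h+1}\le C_0+3$, we have $W_h\ge-C$, so these increases total at most $C$. Afterwards $x_{h+1}\le1/8$. By (16), the expected increase in one iteration is then at most $\frac\lambda4e^{-\delta}(1-p_h)\mathbb P(h\text{-group})$. Since $V\ge0$, the sum in (b) has expectation at most $C$. Markov's inequality and a union bound show that (b) fails with probability at most $C/H$.

To prove (c), suppose that $\mu_h<e^{-2H}J$. An $h$-group is then at most $Ge^{-2H}$ times as likely as a group containing a correct response. At most one group of the latter kind occurs up to $N''$. So (c) fails with probability at most $GHe^{-2H}$.

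Now assume (a), (b) and (c). From (13) and (14),

$$
W_h\ge B_h-CH^2,\qquad W_h\ge-CH,\qquad \log\frac1{x_hp_h}\le M_h+CH .
$$

Just before each $h$-group, (c) gives

$$
W_h=\log\frac{\rho_{h+1}}{\mu_h}\le2H+\sum_{j>h}\log\frac1{x_jp_j}.
$$

All $B_j$ are nondecreasing, so for every $k\le N''$,

$$
B_h\le CH^2+\sum_{j>h}(j-h)B_j .
$$

By (7), $B_{H-n}\le CH^2F_{2n+1}$. The number of active groups before $N''$ is therefore at most $CH^2\varphi^{2H}<4^H-1$, which forces $N''=N'$. Moreover,

$$
J\ge J_*:=\exp(-CH^2\varphi^{2H})\qquad\text{for all }k\le N'.
$$

The probability that the first $\lceil H/J_*\rceil$ iterations all have $J\ge J_*$ and draw no correct response is at most $e^{-H}$. Adding the failure probabilities of the three steps proves the theorem. ∎

### C.5. Proof of Theorem 3.3

For $G=2$ we have $\alpha=\eta$ and $A_1=\operatorname{sgn}(r_1-r_2)$. Hence

$$
a=J+P_{\mathsf U},\qquad b_j=P_{\mathsf U}+\sum_i\mu_i\big(1+\operatorname{sgn}(r(\mathsf E_i)-r(\mathsf E_j))\big).
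$$

Write $\mu_{\ge t}=\sum_{j\ge t}\mu_j$. Dropping the terms with $i<t$ and using antisymmetry gives $\sum_{j\ge t}b_j\mu_j\ge\mu_{\ge t}(P_{\mathsf U}+\mu_{\ge t})$. Thus

$$
f_t\le(J-\mu_{\ge t})(J+\mu_{\ge t}+P_{\mathsf U}), \tag{17}
$$

with equality when $t=1$.

**Part (i).** The case $t=1$ reads $f_1=J-P_{\mathsf E}\ge2J-1$. By (6), all $f_h$ and $g_h$ are at least $2J-1$. Inductively, every logit increases, and each $\psi$ gains at least $\eta(2J^{(0)}-1)$ per iteration. The initial logits are positive, so Lemma C.1(iv) gives the bound.

**Part (ii).** Choose $q<q_1<q_2<1/2$, and decrease $\xi$ so that $\xi\le1/2$ and $(1-\xi)^2q_1\ge q$. Put $\ell=\lceil H^{2/3}\rceil$ and $t=H-\ell+1$. Initialize

$$
x_t=1-\xi,\qquad p_h=q_1^{1/\ell}\quad(h\ge t),
$$

and set all other $x_h$ and $p_h$ to $1-\xi/(2H)$. Then $J^{(0)}\ge q$ and $P_{\mathsf U}\le2\xi$. Inequality (9) gives $\eta T_{\rm GRPO}=O(H)$.

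For SPO, let $\omega=\rho_tx_t$ be the probability of attempting stage $t$, and let $\nu^{(k)}=\eta\sum_{i<k}\omega^{(i)}$. Let $K$ be the first iteration with $\nu\ge c_0\ell$, where $c_0$ is a small constant. For $k\le K$ we have $s\le\nu\le2c_0\ell$.

*The last $\ell$ stages remain difficult until $K$.* For $h\ge t$, inequality (6) gives

$$
0\le W_h-W_h^{(0)}\le2(1-p_h^{(0)})\nu\le4c_0\log(1/q_1).
$$

Thus $1-p_h\ge q_1^{4c_0}(1-q_1^{1/\ell})$. For small $c_0$ and large $H$, this implies $q_1\le\prod_{h\ge t}p_h\le q_2$.

For $h>t$, Lemma C.1(ii) gives $\psi(Z_h)\ge\psi(Z_h^{(0)})-2\nu\ge H$, so $1-x_h\le2/H$. Consequently,

$$
\tfrac12q_1\omega\le J\le q_2\omega,\qquad \mu_{\ge t}\ge(1-q_2-2\ell/H)\,\omega . \tag{18}
$$

In particular $J<1/2$ for $k\le K$, so $T_{\rm SPO}\ge K$. We may therefore assume that $K$ is finite.

*The policy learns to stall at stage $t$.* Every $p_h$ is nondecreasing, so $\sum_{j<t}\mu_j\le\xi/2$. By (17) and (18), $f_t\le-c\,\omega$. Hence $Z_t$ decreases, $1-x_t\ge\xi$, and

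$$
Z_t\le Z_t^{(0)}-c\,\nu .
$$

Also $b_H\ge P_{\mathsf U}\ge\xi(1-\sum_{j<t}\mu_j)\ge\xi/2$. Lemma C.2 thus applies with $R=2H/\xi$.

*The delay spreads to the earlier stages.* Let $k_0$ be the first iteration with $\nu\ge c_0\ell/2$. Since $\Delta\tau_t=\Delta\nu/x_t\ge c\,e^{c\nu}\Delta\nu$ and $\Delta\nu\le1$, we have $\tau_t^{(k_0)}\ge e^{c\ell}$.

For $h<t$, we have $\tau_{h+1}\ge\tau_t$ and $2s^{(K)}(1-p_h^{(0)})\le1$. Lemma C.2(ii) gives $B_h^{(k_0)}\ge c\ell-2\log R-1$. With $m=t-\ell$ and $H$ large, it follows that

$$
M_m^{(k_0)}\ge c\,\ell^2\ge50R .
$$

Finally, (18) gives $s^{(K)}-s^{(k_0)}\ge\frac12q_1(c_0\ell/2-1)\ge1$. Lemma C.2(iii) yields $\eta T_{\rm SPO}\ge\exp(F_{2m})$, where $m=H-O(H^{2/3})$. ∎

### C.6. Proof of Proposition 3.4

Let $\mathsf E_h$ now denote either kind of failure at stage $h$. Its reward is strictly increasing in $h$. Subtracting the baseline $u(\mathsf E_h)$ gives $\Delta Z_h=\alpha(1-x_h)\tilde f_h$ and $\Delta W_h=\alpha(1-p_h)\tilde f_h$, where

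$$
\tilde f_h=\frac{\mathbb E\big[(A_1-A_1')\,\mathbf 1\{\mathbf y_1\text{ passes stage }h\}\big]}{\sqrt{G-1}} .
$$

Here $A_1'$ is the advantage obtained by replacing the outcome of $\mathbf y_1$ with $\mathsf E_h$. The integrand is nonnegative by monotonicity, so we may restrict it to the event that all $G$ responses pass stage $h$.

On that event, $A_1$ has mean zero by exchangeability. Also, $A_1'$ is the minimum of a nonconstant standardized vector. Averaging $(A_{\max}-A_i)(A_i-A_{\min})\ge0$ over such a vector gives $-A_{\min}A_{\max}\ge1$. Hence $A_1'\le-1/\sqrt{G-1}$, and

$$
\tilde f_h\ge\frac{\rho_{h+1}^G}{G-1}.
$$

All logits therefore increase. Once those of the stages before $h$ satisfy $\psi\ge40H$, we have $\rho_{h+1}\ge0.9\,\sigma(z_0)\sigma(w_0)$. By Lemma C.1(ii), both logits of stage $h$ reach the same level within $O(H/\alpha)$ further iterations. Summing over $h$ and applying Lemma C.1(iv) completes the proof. ∎
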